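\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}

\title{On a light-ray second-order optimality condition\\ for hyperbolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study box-constrained tracking problems for semilinear wave equations without a Tikhonov term, at stationary points with continuous state and adjoint state. The second variation is a quadratic form in the linearized state. Its curvature coefficient equals one at the zeros of the adjoint state and may be negative elsewhere. We show that the Legendre condition of these problems is nonlocal: at a local minimizer, the curvature has nonnegative mean along every light ray joining two density points of the singular set. The second variation is coercive on the directions supported near the zeros of the adjoint state if and only if the means between such zeros are uniformly positive and a Jacobi-type positivity condition holds. For periodic problems in at most three space dimensions, with spacelike junctions and nondegenerate switching surfaces, we obtain a no-gap characterization of quadratic growth in the state. Chattering is allowed. Under a further regularity assumption on the adjoint state, the ray means at a global minimizer also bound the distance to the targets with several optimal controls.
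\end{abstract}

\section{Introduction}
Second-order conditions decide whether a stationary point of a nonconvex control problem is a local solution, and they are the usual hypothesis in stability and error estimates. With a Tikhonov term, the second variation is typically a compact perturbation of a coercive form, so that only finitely many directions can be harmful. Without it, one asks for coercivity with respect to the linearized state. This theory goes back to Casas \cite{Casas}. For its development for elliptic and parabolic equations we refer to \cite{CDJ,CJ,CM}, and for no-gap conditions at bang-bang controls to \cite{CW}.

Fuica and Jork \cite{FJ} asked which properties of a stationary point produce this coercivity. They observed that it forbids the linearized states to concentrate where the curvature coefficient is negative. For elliptic equations they limited such concentration by interior estimates, and obtained quantitative sufficient conditions. Other state equations were left for future work. The present paper starts from their observation and treats the wave equation, for which there are no such interior estimates and concentration does occur.

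Little is known about unregularized hyperbolic problems. Kunisch and Meinlschmidt \cite{KM} prove second-order conditions for a semilinear wave equation with a Tikhonov term and state that the case without it is open. Their constraints and their nonlinearity differ from ours. Singular controls that depend on time only are treated in \cite{ABK}. In one space dimension, variations along characteristics have been used to strengthen the maximum principle, see \cite{ADS}. We are not aware of an earlier Legendre condition of the type found below.

Let $\Omega$ be a flat torus, or a bounded domain with Dirichlet conditions. We set $Q:=(0,T)\times\Omega$, $\Box:=\partial_t^2-\Delta$, and
\[
\U:=\{u\in L^2(Q):\alpha\le u\le\beta\text{ a.e. in }Q\},\quad\alpha<\beta .
\]
With $\|\cdot\|$ denoting the norm of $L^2(Q)$, the problem is to minimize $J(u):=\frac12\|y_u-y_d\|^2$ over $\U$, where
\begin{equation}\label{state}
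\Box y_u+f(\cdot,y_u)=u\quad\text{in }Q,\qquad y_u(0)=y_0,\quad\partial_ty_u(0)=y_1 .
\end{equation}
Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar p$. We assume that $\bar y$ and $\bar p$ are continuous. For regular data this is automatic on intervals, rectangles, and tori of dimension at most two. In the other cases it is a hypothesis. If $z_h$ is the linearized state in direction $h$, the second variation is
\[
J''(\bar u)[h,h]=\int_Q c\,z_h^2,\qquad c:=1-\bar p\,f_{yy}(\cdot,\bar y).
\]
By \emph{state coercivity} we mean that, for some $\tau,\gamma>0$,
\begin{equation}\label{coer}
J''(\bar u)[h,h]\ge\gamma\|z_h\|^2\quad\forall h\in K^\tau:=\{h\in L^2(Q):h=0\text{ a.e. on }[|\bar p|>\tau]\}.
\end{equation}
The space $K^\tau$ contains the extended critical cone. It is the space on which coercivity is established in \cite[Section 6]{FJ}. By \emph{quadratic growth} we mean that, for some $\rho,\gamma>0$,
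\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\frac\gamma2\|y_u-\bar y\|^2\quad\forall u\in\U\text{ with }\|y_u-\bar y\|_{L^\infty(Q)}\le\rho .
\end{equation}
Since $c=1$ on $Z:=[\bar p=0]$, the curvature is positive wherever the control is free to vary. A pointwise Legendre--Clebsch test therefore gives no information. This leads to the following question.

\medskip
\emph{Which property of the curvature takes the place of the Legendre condition when the linearized states are waves?}
\medskip

The answer is given by the means
\[
\langle c\rangle_\ell:=\frac1{t_2-t_1}\int_{t_1}^{t_2}c(t,x_0+t\theta)\,dt,\qquad|\theta|=1,
\]
over segments $\ell$ of light rays. For a set $F$, let $\kappa(F)$ be the infimum of these means over the segments that start in $F$ and end in $F$ or at time $T$, capped at $1$. Our results are as follows.

\begin{enumerate}
\item Let $S$ be the set of density points of $[\alpha<\bar u<\beta]$. Every local minimizer satisfies $\kappa(S)\ge0$. If $\kappa(S)<0$, the Morse index is infinite (Theorem \ref{thm:nec}). The singular set only needs to be measurable.
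\item Up to a compact term, the optimal constant in \eqref{coer} for small $\tau$ is exactly $\kappa(Z)$. State coercivity holds if and only if $\kappa(Z)>0$ and $\int_Qcz^2>0$ for all nonzero solutions of the homogeneous linearized problem outside $Z$ (Theorem \ref{thm:coer}). Nothing is assumed about the structure of $Z$.
\item Let $\Omega$ be a torus of dimension $n\le3$. Suppose that the singular region has spacelike boundary, and that the other zeros of $\bar p$ before time $T$ form a nondegenerate switching set $\Sigma$ (Assumption \ref{ass:struct}). Then quadratic growth holds if and only if
\[
\kappa(S)>0\quad\text{and}\quad\int_Qcz^2+\frac1{\beta-\alpha}\int_\Sigma|\nabla_{t,x}\bar p|\,g^2\,dS>0
\]
for all $z\ne0$ whose source outside the closed singular region is a single layer $g$ on $\Sigma$ (Theorem \ref{thm:nogap}). Switching surfaces may accumulate at the junctions, as they do in Fuller's problem \cite{ZB}.
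\item Suppose that $\bar u$ is a global minimizer and that $\bar p$ is Lipschitz, or in $H^2(Q)$ with $n\ge2$. If the solution is unique for all targets within distance $\rho$ of $y_d$, then $\kappa(Z)\ge\rho/(\rho+\|\bar y-y_d\|)$ (Theorem \ref{thm:stab}). Thus the ray means also matter for bang-bang controls.
\end{enumerate}

Means along rays are familiar from observability and stabilization \cite{BLR,HPT,Lebeau}. We use the standard tools of that field, namely geometric optics and the H-measures of Tartar and G\'erard \cite{Gerard,Tartar}. The surface integral above is that of Christof and Wachsmuth \cite{CW}, and the splitting into a Legendre part and a Jacobi part follows Hestenes \cite{Hestenes}. Variable wave speeds and reflections at curved boundaries are not treated.

Section \ref{sec2} fixes the setting, and Section \ref{sec3} proves the necessary condition. Section \ref{sec4} contains the matching lower bound for oscillating waves. It is applied to state coercivity in Section \ref{sec5} and to quadratic growth in Section \ref{sec6}. Section \ref{sec7} concerns perturbations of the target, and Section \ref{sec8} gives examples. Two auxiliary results are stated in the appendix.

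\section{Standing assumptions and preliminaries}\label{sec2}

\begin{assumption}\label{ass:data}
The following conditions hold.
\begin{enumerate}
\item Either $\Omega=\T^n:=(\R/2\pi\mathbb Z)^n$ and $V:=H^1(\Omega)$, or $\Omega\subset\R^n$ is a bounded Lipschitz domain and $V:=H^1_0(\Omega)$. Here $n\ge1$.
\item The function $f:\overline Q\times\R\to\R$ is Carath\'eodory and of class $C^2$ in its last variable. The functions $f(\cdot,0)$, $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is continuous on $\overline Q\times\R$.
\item $y_0\in V$, $y_1\in L^2(\Omega)$ and $y_d\in L^2(Q)$.
\end{enumerate}
\end{assumption}

We write $\nabla$ for the spatial gradient and $\|\cdot\|_*$ for the norm of $H^1(Q)^*$. The embedding $L^2(Q)\subset H^1(Q)^*$ is compact and dense.

Let $a\in L^\infty(Q)$ and $\cL:=\Box+a$. For $h,w\in L^2(Q)$, let $z_h$ and $q_w$ be the solutions in $C([0,T];V)\cap C^1([0,T];L^2(\Omega))$ of
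\[
\cL z_h=h,\quad z_h(0)=\partial_tz_h(0)=0,\qquad\qquad\cL q_w=w,\quad q_w(T)=\partial_tq_w(T)=0 .
\]
By the energy estimate, both solution maps are bounded from $L^2(Q)$ to $H^1(Q)$, and hence compact on $L^2(Q)$. Moreover, $\int_Qz_hw=\int_Qhq_w$. This identity defines $z_h\in L^2(Q)$ for all $h\in H^1(Q)^*$, and
\begin{equation}\label{weak}
\|z_h\|\le C\|h\|_* .
\end{equation}
The constants depend on $a$ only through a bound for $\|a\|_{L^\infty(Q)}$.

Since $f_y$ is bounded, \eqref{state} has a unique solution in the same class. The difference of two states solves a linear equation with a bounded potential, so $\|y_u-y_v\|\le C\|u-v\|_*$. Hence $\mathcal Y:=\{y_u:u\in\U\}$ is compact in $L^2(Q)$, and optimal controls exist.

Given $\bar u\in\U$ with state $\bar y$, we take $a:=f_y(\cdot,\bar y)$ and $\bar p:=q_{\bar y-y_d}$. The control is stationary if $\int_Q\bar p(u-\bar u)\ge0$ for all $u\in\U$. In that case $\bar p(u-\bar u)=|\bar p||u-\bar u|$ a.e., and $\bar p=0$ a.e. on $[\alpha<\bar u<\beta]$.

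\begin{assumption}\label{ass:cont}
The control $\bar u$ is stationary and $\bar y,\bar p\in C(\overline Q)$.
\end{assumption}

Assumptions \ref{ass:data} and \ref{ass:cont} are in force throughout the paper. They imply $c\in C(\overline Q)$.

\begin{remark}\label{rem:sup}
Let $\Omega=\T^n$ with $n\le3$. The forward fundamental solution $\mathcal E$ of $\Box$ is a nonnegative measure of mass $t$ at time $t$. The Neumann series for $z=\mathcal E*(h-az)$ therefore gives
\begin{equation}\label{sup}
\|z_h\|_{L^\infty(Q)}\le C\,\bigl\|\mathcal E*|h|\bigr\|_{L^\infty(Q)}\le C'\|h\|_{L^\infty(Q)} .
\end{equation}
The same bound holds for $y_u-\bar y$ with $h=u-\bar u$. For $n\le2$ we have $\mathcal E\in L^1_{\rm loc}(\R^{1+n})$, so convolution with $\mathcal E$ maps bounded functions to continuous ones. Thus, for $n\le2$, every stationary control satisfies Assumption \ref{ass:cont} if $y_0\in C^1(\overline\Omega)$ and $y_1,y_d$ are bounded. Odd reflection gives the same on intervals and rectangles.
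\end{remark}

The next lemma uses only that $\bar p$ is bounded, and not Assumption \ref{ass:cont}.

\begin{lemma}\label{lem:taylor}
For $u\in\U$ and $e:=y_u-\bar y$,
\begin{equation}\label{taylor}
J(u)-J(\bar u)=\int_Q\bar p(u-\bar u)+\frac12\int_Qc_ue^2,\qquad c_u:=1-2\bar p\int_0^1(1-r)f_{yy}(\cdot,\bar y+re)\,dr .
\end{equation}
If $u_s\in\U$ and $(u_s-\bar u)/s\to h$ in $H^1(Q)^*$ as $s\downarrow0$, then $e_s:=y_{u_s}-\bar y$ satisfies
\[
e_s/s\to z_h\quad\text{in }L^2(Q),\qquad s^{-2}\int_Qc_{u_s}e_s^2\to\int_Qcz_h^2 .
\]
\end{lemma}

\begin{proof}
We have $\cL e=u-\bar u-R$ with $R:=f(\cdot,y_u)-f(\cdot,\bar y)-ae\in L^2(Q)$. Hence $\int_Q(\bar y-y_d)e=\int_Q\bar p(u-\bar u-R)$, and Taylor's formula gives \eqref{taylor}.

Let $a_s:=\int_0^1f_y(\cdot,\bar y+re_s)\,dr$. Since $\|e_s\|\le Cs$, we have $a_s\to a$ and $c_{u_s}\to c$ boundedly and in measure. Consequently,
\[
(\Box+a_s)(e_s/s-z_h)=(u_s-\bar u)/s-h-(a_s-a)z_h\to0\quad\text{in }H^1(Q)^* .
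\]
Estimate \eqref{weak} gives the first limit, and dominated convergence gives the second.
\end{proof}

\begin{definition}
A \emph{light segment} is a set $\ell=\{(t,x_0+t\theta):t_1\le t\le t_2\}$ with $|\theta|=1$ and $0\le t_1<t_2\le T$, whose points with $t_1<t<t_2$ lie in $Q$. For $F\subset\overline Q$, let $\Lambda(F)$ be the family of light segments with initial point in $F$ and end point in $F\cup(\{T\}\times\Omega)$. We define
\[
\kappa(F):=\min\Bigl\{1,\ \inf_{\ell\in\Lambda(F)}\langle c\rangle_\ell\Bigr\}.
\]
\end{definition}

\begin{definition}
We set $\Gamma:=(\{T\}\times\overline\Omega)\cup([0,T]\times\partial\Omega)$ and $Z:=\{P\in\overline Q:\bar p(P)=0\}$, so that $\Gamma\subset Z$. Let $S\subset Q$ be the set of Lebesgue density points of $[\alpha<\bar u<\beta]$. Let $\Sigma$ be the set of points of $Z\setminus\Gamma$ near which $\bar p$ is of class $C^1$ in $\overline Q$ with $\nabla_{t,x}\bar p\ne0$, and put $D:=Z\setminus\Sigma$. For a closed set $F$ with $\Gamma\subset F\subset Z$, we write
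\[
O_F:=\bigl((-\infty,T)\times\Omega\bigr)\setminus F .
\]
\end{definition}

The set $D$ is closed and $S\cup\Gamma\subset D\subset Z$. Hence $\kappa(Z)\le\kappa(D)\le\kappa(S)$. Directions, linearized states and differences of states are extended by zero to $t<0$. Because their initial data vanish, the equations remain valid across $t=0$.

\section{A necessary condition for optimality}\label{sec3}

We first show that a control acting near two points of a light ray can emit a wave at the first point and absorb it at the second. On a rough set, an oscillating source has a low-frequency part that may dominate the state. We remove this part by correcting the mean of the source on cubes of one wavelength.

\begin{proposition}\label{prop:beam}
Let $E\subset Q$ be measurable, let $E'\subset Q$ be its set of density points, and let $\ell\in\Lambda(E')$. There are $h_k\in L^\infty(Q)$, vanishing outside $E$, such that $\|z_{h_k}\|=1$, $z_{h_k}\rightharpoonup0$ in $L^2(Q)$, and
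\begin{equation}\label{conc}
\int_Qb\,z_{h_k}^2\to\langle b\rangle_\ell\quad\forall b\in C(\overline Q).
\end{equation}
\end{proposition}

\begin{proof}
Let $P_1$ be the initial point of $\ell$ and $v:=(t_2-t_1)(1,\theta)$. We work in a thin tube around $\ell$, regarded as a subset of $\R^{1+n}$, and use the coordinates $(t,\eta)$ with $\eta:=x-t\theta$.

\emph{Step 1: the amplitude.} Let $r>0$ be small. If $t_2<T$, we set
\[
F:=E\cap(E-v)\cap B_r(P_1),\qquad g:=\mathbf 1_F-\mathbf 1_{F+v}.
\]
If $t_2=T$, we set $F:=E\cap B_r(P_1)$ and $g:=\mathbf 1_F$. By the density assumption, $|F|>0$. Define
\[
A(t,\eta):=\int_0^tg(s,\eta)\,ds,\qquad m(\eta):=|\{s:(s,\eta)\in F\}| .
\]
Then $0\le A\le m$, and $A=m$ for $t_1+r<t<t_2-r$. Moreover, $A=0$ unless $t_1-r<t<t_2+r$ and $|\eta-x_0|<2r$. It follows that
\begin{equation}\label{amp}
\|A\|^{-2}\int_QbA^2\to\langle b\rangle_\ell\quad\text{as }r\to0,\quad\forall b\in C(\overline Q).
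\end{equation}

\emph{Step 2: the directions.} Fix $r$ and let $\phi:=t-\theta\cdot x=-\theta\cdot\eta$. For large $\lambda$, we partition the $\eta$-space into a grid of cubes of side $2\pi/\lambda$, with a vertex at the origin and one axis parallel to $\theta$. Let $\Pi$ denote averaging over these cubes at fixed $t$. Then $\Pi(\cos\lambda\phi)=0$. With the convention $0/0=0$, we define
\[
\omega_\lambda:=\frac{\Pi(g\cos\lambda\phi)}{\Pi|g|},\qquad h_\lambda:=2\lambda\bigl(g\cos\lambda\phi-\omega_\lambda|g|\bigr).
\]
The function $h_\lambda$ is bounded, vanishes outside $E$, and satisfies $\Pi h_\lambda=0$. Since $|\omega_\lambda|\le1$ and $|g|\le1$,
\begin{equation}\label{corr}
\|\omega_\lambda g\|^2\le\int|\omega_\lambda||g|=\int\bigl|\Pi\bigl((g-\Pi g)\cos\lambda\phi\bigr)\bigr|\le\|g-\Pi g\|_{L^1}\to0\quad\text{as }\lambda\to\infty .
\end{equation}

\emph{Step 3: the linearized states.} We claim that $z_{h_\lambda}-A\sin\lambda\phi\to0$ in $L^2(Q)$. In the definition of $g$, replace $\mathbf 1_F$ by an $L^2$-approximation from $C_c^\infty(B_r(P_1))$, and $\mathbf 1_{F+v}$ by its translate. This gives smooth functions $\tilde g$ and $\tilde A$, supported in the tube, with $(\partial_t+\theta\cdot\nabla)\tilde A=\tilde g$ in the original coordinates. Put
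\[
\tilde h_\lambda:=-2\theta\cdot\nabla(\tilde g\sin\lambda\phi)=2\lambda\tilde g\cos\lambda\phi-2(\theta\cdot\nabla\tilde g)\sin\lambda\phi .
\]
A direct calculation gives
\[
\cL(\tilde A\sin\lambda\phi)=\tilde h_\lambda+(\cL\tilde A+2\theta\cdot\nabla\tilde g)\sin\lambda\phi .
\]
The last term tends weakly to zero in $L^2(Q)$. By compactness, $z_{\tilde h_\lambda}-\tilde A\sin\lambda\phi\to0$ in $L^2(Q)$.

Next, $\Pi\tilde h_\lambda=0$, because $\sin\lambda\phi$ vanishes on the faces orthogonal to $\theta$. The Poincar\'e inequality on the cubes and \eqref{corr} yield
\[
\|h_\lambda-\tilde h_\lambda\|_*\le C\lambda^{-1}\|h_\lambda-\tilde h_\lambda\|\le2C\|g-\tilde g\|+o(1).
\]
Also, $\|A-\tilde A\|\le T\|g-\tilde g\|$. Since $\|g-\tilde g\|$ can be made arbitrarily small, the claim follows from \eqref{weak}.

Thus $\int_Qbz_{h_\lambda}^2\to\frac12\int_QbA^2$ for all $b\in C(\overline Q)$. We normalize and take a diagonal sequence in $r$ and $\lambda$. By \eqref{amp}, it satisfies \eqref{conc}. The limit measure lives on a compact null set, so $z_{h_k}\rightharpoonup0$.
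\end{proof}

\begin{theorem}\label{thm:nec}
If $\bar u$ is a local minimizer with respect to the norm of $L^\infty(Q)$, then
\begin{equation}\label{ray}
\int_{t_1}^{t_2}\bigl(1-\bar pf_{yy}(\cdot,\bar y)\bigr)(t,x_0+t\theta)\,dt\ge0\quad\text{for every segment in }\Lambda(S).
\end{equation}
If a stationary point violates \eqref{ray}, then $J''(\bar u)$ is negative definite on an infinite-dimensional space of directions that vanish outside $[\alpha<\bar u<\beta]$.
\end{theorem}

\begin{proof}
Let $h$ be bounded and vanish outside $[\alpha+\delta\le\bar u\le\beta-\delta]$ for some $\delta>0$. Then $\bar ph=0$, and $\bar u+sh\in\U$ for small $s$. Lemma \ref{lem:taylor} gives $\int_Qcz_h^2\ge0$. By density, this holds for all $h\in L^2(Q)$ vanishing outside $E:=[\alpha<\bar u<\beta]$. Proposition \ref{prop:beam} yields \eqref{ray}.

Suppose that $\langle c\rangle_\ell=-2\varepsilon<0$ for some $\ell\in\Lambda(S)$. The states $z_k$ from Proposition \ref{prop:beam} tend weakly to zero. We can therefore select a subsequence with $\int_Qcz_k^2\le-\varepsilon$ and $|\int_Qcz_jz_k|\le\varepsilon4^{-k}$ for $j<k$. By diagonal dominance, the form is negative definite on its span.
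\end{proof}

\begin{remark}
For $\Omega=(0,\pi)^n$, condition \eqref{ray} also holds along rays that are reflected at the boundary. Indeed, extend $a$, $c$ and $E$ evenly to $\T^n$, unfold the ray to a light segment $\ell$, and apply Proposition \ref{prop:beam}. Then replace $h_k$ by $\sum_R\det(R)\,h_k\circ R$, where $R$ runs over the group generated by the coordinate reflections. The resulting state is odd and solves the Dirichlet problem. Two different segments $R\ell$ have at most finitely many common points, so the mixed terms vanish in the limit.
\end{remark}

\section{Hyperbolic estimates along light rays}\label{sec4}

The next theorem shows that no weakly convergent sequence of waves does worse than the beams of Section \ref{sec3}. Its first step is the classical propagation of H-measures, which we include for completeness.

\begin{theorem}\label{thm:lower}
Let $F$ be closed with $\Gamma\subset F\subset Z$. Suppose that $\|z_k\|=1$, that $z_k\rightharpoonup z$ in $L^2(Q)$, and that $\Box z_k$ is bounded in $H^{-3/4}_{\rm loc}(O_F)$. Then
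\[
\liminf_{k\to\infty}\int_Qcz_k^2\ge\int_Qcz^2+\kappa(F)\bigl(1-\|z\|^2\bigr).
\]
\end{theorem}

\begin{proof}
Put $w_k:=z_k-z$. Then $w_k\rightharpoonup0$ and, by compact embedding, $\Box w_k\to0$ in $H^{-1}_{\rm loc}(O_F)$. We pass to a subsequence that realizes the lower limit and along which $w_k^2$ converges weakly-$*$ to a measure $m$ on $\overline Q$. Then
\[
m(\overline Q)=1-\|z\|^2,\qquad\int_Qcz_k^2\to\int_Qcz^2+\int c\,dm .
\]
Since $c=1\ge\kappa(F)$ on $F$, it suffices to prove
\begin{equation}\label{goal}
\int_{\overline Q\setminus F}(c-\kappa(F))\,dm\ge0 .
\end{equation}
Let $\mu$ be an H-measure of $(w_k)$ on $O_F\times\mathbb S^n$, see Theorem \ref{thm:H}. On the torus we apply that theorem to the periodic extension and obtain a periodic measure. The projection of $\mu$ to $O_F$ is the restriction of $m$.

\emph{Step 1: transport.} Let $\varphi\in C_c^\infty(O_F)$ be real and supported in a small ball, and let $v_k:=\varphi w_k$. Then
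\[
\Box v_k=2\partial_t(w_k\partial_t\varphi)-2\operatorname{div}(w_k\nabla\varphi)+r_k,\qquad r_k:=\varphi\Box w_k-w_k\Box\varphi ,
\]
and $r_k\to0$ in $H^{-1}(\R^{1+n})$. In the Fourier variable $\zeta=(\omega,\xi)$ this reads
\begin{equation}\label{fourier}
(|\xi|^2-\omega^2)\,\hat v_k=2i\omega\,\widehat{w_k\partial_t\varphi}-2i\xi\cdot\widehat{w_k\nabla\varphi}+\hat r_k .
\end{equation}
We integrate below over $|\zeta|\ge1$. This does not affect the limits in Theorem \ref{thm:H}, since $\hat v_k\to0$ boundedly and pointwise.

First multiply \eqref{fourier} by $(|\xi|^2-\omega^2)|\zeta|^{-4}\overline{\hat v_k}$. The integral tends to zero, because $\Box v_k$ is bounded in $H^{-1}$ and $v_k\to0$ in $H^{-1}$. Hence $\mu$ is concentrated on $|\omega|=|\xi|$.

Next multiply \eqref{fourier} by $|\zeta|^{-1}\psi(\zeta/|\zeta|)\overline{\hat v_k}$ with a real $\psi\in C(\mathbb S^n)$. The left-hand side is then real. Taking imaginary parts and passing to the limit, we find
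\[
\int\psi\,(\omega\partial_t-\xi\cdot\nabla)(\varphi^2)\,d\mu=0 .
\]
By polarization and a partition of unity, $\varphi^2$ can be replaced by any test function on $O_F$. Let $\nu$ be the image of $\mu$ under $(\omega,\xi)\mapsto\theta:=-\xi/\omega\in\mathbb S^{n-1}$. We choose $\psi=b(\theta)/\omega$ on $|\omega|=|\xi|$, where $b$ runs through fine partitions of unity on $\mathbb S^{n-1}$. This gives
\begin{equation}\label{transport}
\int(\partial_t+\theta\cdot\nabla)\Phi\,d\nu=0\quad\forall\Phi\in C_c^\infty(O_F\times\mathbb S^{n-1}).
\end{equation}

\emph{Step 2: decomposition into segments.} We label rays by $(\eta,\theta)$, where $\eta=x-t\theta$, and disintegrate the finite measure $\nu$ with respect to this label. The conditional measures $\nu_{\eta,\theta}$ live on the open sets
\[
I_{\eta,\theta}:=\{t:(t,\eta+t\theta)\in O_F\},
\]
and almost all of them vanish on $t<0$. Cover the open set $\{(t,\eta,\theta):t\in I_{\eta,\theta}\}$ by countably many open products $I\times W$ contained in it. In \eqref{transport} take $\Phi=\chi(t)\Psi(\eta,\theta)$, with $\Psi\in C_c^\infty(W)$ and $\chi$ in a countable $C^1$-dense subset of $C_c^\infty(I)$. It follows that, for almost every ray, the derivative of $\nu_{\eta,\theta}$ vanishes in $I_{\eta,\theta}$.

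Thus $\nu_{\eta,\theta}$ is a nonnegative multiple of Lebesgue measure on each component $(t_1,t_2)$ of $I_{\eta,\theta}$. If $t_1<0$, this multiple is zero. Otherwise both end points lie in $\overline Q\setminus O_F=F$. The component then defines a segment in $\Lambda(F)$, on which $c-\kappa(F)$ has nonnegative integral. Summing over the components and integrating over the rays proves \eqref{goal}.
\end{proof}

\section{Application to state coercivity}\label{sec5}

The solutions of the homogeneous linearized problem outside $Z$ form the space
\[
\mathcal N:=\Bigl\{z\in L^2(Q):\int_Qz\,\cL\varphi=0\quad\forall\varphi\in C_c^\infty(O_Z)\Bigr\}.
\]

\begin{theorem}\label{thm:coer}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $\gamma<\kappa(Z)$ there are $\tau,C>0$ such that
\begin{equation}\label{garding}
J''(\bar u)[h,h]\ge\gamma\|z_h\|^2-C\|z_h\|_*^2\quad\forall h\in K^\tau .
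\end{equation}
For $\gamma>\kappa(Z)$ there are no such $\tau$ and $C$.
\item[(b)] State coercivity \eqref{coer} holds if and only if $\kappa(Z)>0$ and
\begin{equation}\label{jacobi}
\int_Qcz^2>0\quad\forall z\in\mathcal N\setminus\{0\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Consider $h_k\in K^{1/k}$ such that $z_k:=z_{h_k}$ has norm one and $z_k\rightharpoonup z$. On each compact subset of $O_Z$ we have $h_k=0$, and thus $\Box z_k=-az_k$, for large $k$. Hence $z\in\mathcal N$, and Theorem \ref{thm:lower} gives
\begin{equation}\label{split}
\liminf_{k\to\infty}\int_Qcz_k^2\ge\int_Qcz^2+\kappa(Z)(1-\|z\|^2).
\end{equation}

(a) If \eqref{garding} fails for all $\tau$ and $C$, there is such a sequence with $\int_Qcz_k^2<\gamma-k\|z_k\|_*^2$. Then $z=0$, and \eqref{split} gives $\gamma\ge\kappa(Z)$.

Conversely, suppose that \eqref{garding} holds. We apply Proposition \ref{prop:beam} to the open set $E:=Q\cap[|\bar p|<\tau]$. It shows that $\langle c\rangle_\ell\ge\gamma$ for all light segments with both end points in $E$. Every segment in $\Lambda(Z)$ has this property after an arbitrarily small shortening. Short segments near $t=T$ have it too, and their means are close to $1$. Hence $\gamma\le\kappa(Z)$.

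(b) Let $\kappa(Z)>0$ and let \eqref{jacobi} hold. Then the right-hand side of \eqref{split} is positive. If \eqref{coer} failed, there would be a sequence for which the left-hand side is nonpositive.

Conversely, let \eqref{coer} hold. Part (a) gives $\kappa(Z)>0$. Let $w$ be orthogonal to all $z_h$ with $h\in K^\tau$. Then $q_w=0$ a.e. on $[|\bar p|\le\tau]$, which is a neighborhood of $Z$. Lemma \ref{lem:moll} yields $\int_Qzw=\int_Qz\,\cL q_w=0$ for all $z\in\mathcal N$. Hence $\mathcal N$ lies in the closure of $\{z_h:h\in K^\tau\}$, and \eqref{jacobi} follows.
\end{proof}

In particular, if $\kappa(Z)>0$ and $\tau$ is small, the inequality in \eqref{coer} holds on a subspace of finite codimension of $K^\tau$. If $\kappa(Z)<0$, the Morse index on $K^\tau$ is infinite for every $\tau>0$.

\section{No-gap conditions for quadratic growth}\label{sec6}

Theorem \ref{thm:nec} involves $\kappa(S)$, whereas Theorem \ref{thm:coer} involves $\kappa(Z)$. We now show that the first-order term in \eqref{taylor} prevents the switching set $\Sigma$ from emitting or absorbing high frequencies.

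\subsection{Rays pass through switching surfaces}

\begin{lemma}\label{lem:pass}
Let $u_k\in\U$ and $s_k>0$ satisfy $\int_Q\bar p(u_k-\bar u)\le Cs_k^2$. Then $(u_k-\bar u)/s_k$ is bounded in $H^{-3/4}_{\rm loc}(O_D)$.
\end{lemma}

\begin{proof}
Write $h:=u_k-\bar u$. Near a point where $\bar p\ne0$ we have $h^2\le C|\bar p||h|$, which gives a bound in $L^2$. For $t<0$ there is nothing to prove.

Around a point of $\Sigma$, choose a small ball $B$ and a unit vector $v$ such that $v\cdot\nabla_{t,x}\bar p\ge\mu>0$ in $B\cap\overline Q$. Each line parallel to $v$ meets $B\cap[|\bar p|\le\varepsilon]$ in a set of length at most $2\varepsilon/\mu$. Let $m$ and $M$ be the integrals of $|h|$ and $|\bar p||h|$ over the part of the line in $B$. Then $m\le2(\beta-\alpha)\varepsilon/\mu+M/\varepsilon$ for all $\varepsilon>0$, and hence
\begin{equation}\label{line}
m^2\le8(\beta-\alpha)\mu^{-1}M .
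\end{equation}
We use the embedding $H^{3/4}(\R)\subset L^\infty(\R)$ on each line and the Cauchy--Schwarz inequality across the lines. For $\varphi\in C_c^\infty(B)$, this gives
\[
\Bigl|\int h\varphi\Bigr|\le C\Bigl(\int_Q|\bar p||h|\Bigr)^{1/2}\|\varphi\|_{H^{3/4}}\le Cs_k\|\varphi\|_{H^{3/4}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fail}
Suppose that quadratic growth fails. Then there are $u_k\in\U$, positive numbers $s_k\to0$, $z\in\mathcal N$ with $\|z\|\le1$, and $\sigma\ge0$ such that
\[
\frac2{s_k^2}\int_Q\bar p(u_k-\bar u)\to\sigma,\qquad\frac1{s_k}\int_Q(u_k-\bar u)\varphi\to\int_Qz\,\cL\varphi\quad\forall\varphi\in C_c^\infty(O_D),
\]
and
\begin{equation}\label{fail}
\sigma+\int_Qcz^2+\kappa(D)(1-\|z\|^2)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
There are $u_k\in\U$ such that $e_k:=y_{u_k}-\bar y$ satisfies $\|e_k\|_{L^\infty(Q)}\le1/k$ and $J(u_k)-J(\bar u)<\|e_k\|^2/k$. Put $s_k:=\|e_k\|>0$ and $z_k:=e_k/s_k$. Since $c_{u_k}\to c$ uniformly, \eqref{taylor} gives
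\[
\limsup_{k\to\infty}\Bigl(\frac2{s_k^2}\int_Q\bar p(u_k-\bar u)+\int_Qcz_k^2\Bigr)\le0 .
\]
Along a subsequence, the first term converges to some $\sigma\ge0$ and $z_k\rightharpoonup z$. The state equation gives $\cL z_k=(u_k-\bar u)/s_k+o(1)$ in $L^2(Q)$, which proves the second limit. Since $(u_k-\bar u)/s_k\to0$ in $L^1_{\rm loc}(O_Z)$, we have $z\in\mathcal N$. By Lemma \ref{lem:pass}, Theorem \ref{thm:lower} applies with $F=D$, and \eqref{fail} follows.
\end{proof}

\begin{corollary}\label{cor:suff}
If $\kappa(D)>0$ and \eqref{jacobi} holds, then quadratic growth holds. In particular, state coercivity implies quadratic growth.
\end{corollary}

\begin{proof}
The hypotheses exclude \eqref{fail}. For the second claim, use Theorem \ref{thm:coer} and $\kappa(D)\ge\kappa(Z)$.
\end{proof}

\subsection{The characterization}

\begin{assumption}\label{ass:struct}
Let $\Omega=\T^n$ with $n\le3$, and let the following conditions hold.
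\begin{enumerate}
\item There is an open set $G\subset Q$, possibly empty, such that $\alpha<\bar u<\beta$ a.e. in $G$ and $D=\overline G\cup\Gamma$.
\item The set $\partial G\cap Q$ is a finite union of disjoint graphs $\{t=\phi_i(x)\}$, where $\phi_i\in C^2(\T^n)$, $0<\phi_i<T$ and $|\nabla\phi_i|<1$.
\item We have $\nabla\bar p\ne0$ on $\Sigma\cap\{t=0\}$. If $n=3$, then $\Sigma$ meets every light cone in a set of surface measure zero.
\end{enumerate}
\end{assumption}

The set $\Sigma$ may have infinitely many components, and $\nabla_{t,x}\bar p$ may degenerate at any rate as one approaches $D$. For functions on $\Sigma$ we introduce the inner product
\[
(g,\tilde g)_\Sigma:=\frac1{\beta-\alpha}\int_\Sigma|\nabla_{t,x}\bar p|\,g\tilde g\,dS ,
\]
with Hilbert space $L^2_\Sigma$ and norm $\|\cdot\|_\Sigma$. The critical directions form the closed subspace
\[
\mathcal X:=\Bigl\{(z,g)\in L^2(Q)\times L^2_\Sigma:\int_Qz\,\cL\varphi=\int_\Sigma g\varphi\,dS\quad\forall\varphi\in C_c^\infty(O_D)\Bigr\}.
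\]

\begin{theorem}\label{thm:nogap}
Let Assumption \ref{ass:struct} hold. Then quadratic growth \eqref{growth} holds if and only if
\begin{equation}\label{nogap}
\kappa(S)>0\qquad\text{and}\qquad\int_Qcz^2+\|g\|_\Sigma^2>0\quad\forall(z,g)\in\mathcal X\text{ with }z\ne0 .
\end{equation}
If \eqref{growth} holds with $\gamma=0$, then both inequalities hold with $\ge$ in place of $>$.
\end{theorem}

We prepare the proof by displacing the switching surfaces. For $\psi\in C_c^\infty(O_D)$ and $s>0$, let $u^\psi_s$ be equal to $\alpha$ on $[\bar p>s\psi]$, to $\beta$ on $[\bar p<s\psi]$, and to $\bar u$ elsewhere. For small $s$,
\[
u^\psi_s-\bar u=(\beta-\alpha)\bigl(\mathbf 1_{[0<\bar p<s\psi]}-\mathbf 1_{[s\psi<\bar p<0]}\bigr)\quad\text{a.e. in }Q.
\]
Near the compact set $\Sigma\cap\operatorname{supp}\psi$ we can use $\bar p$ as a local coordinate. At $t=0$ it replaces a spatial coordinate. With $g_\psi:=(\beta-\alpha)\psi/|\nabla_{t,x}\bar p|$, the change of variables gives, as $s\downarrow0$,
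\begin{equation}\label{layer}
\frac1s\int_Q(u^\psi_s-\bar u)\varphi\to\int_\Sigma g_\psi\varphi\,dS\quad\forall\varphi\in C(\overline Q),\qquad\frac2{s^2}\int_Q\bar p(u^\psi_s-\bar u)\to\|g_\psi\|_\Sigma^2 .
\end{equation}
By Lemma \ref{lem:pass} and compact embedding, the first limit holds strongly in $H^1(Q)^*$. We denote it by $g_\psi\delta_\Sigma$. Note also that $(g,g_\psi)_\Sigma=\int_\Sigma g\psi\,dS$.

Let $\mathcal X_0\subset\mathcal X$ be the linear space of all pairs $(z_{h+g_\psi\delta_\Sigma},g_\psi)$, where $\psi\in C_c^\infty(O_D)$, and where $h$ is bounded and vanishes outside $G\cap[\alpha+\delta\le\bar u\le\beta-\delta]$ for some $\delta>0$. These directions move only a compact part of $\Sigma$. The next lemma shows that they suffice, however the switching surfaces accumulate.

\begin{lemma}\label{lem:dense}
Under Assumption \ref{ass:struct}, the space $\mathcal X_0$ is dense in $\mathcal X$.
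\end{lemma}

\begin{proof}
Let $(w,\tilde g)\in L^2(Q)\times L^2_\Sigma$ be orthogonal to $\mathcal X_0$, and let $q:=q_w$. Varying $h$ and $\psi$ gives
\begin{equation}\label{orth}
q=0\quad\text{a.e. in }G,\qquad q=-\frac{|\nabla_{t,x}\bar p|}{\beta-\alpha}\,\tilde g\quad\text{a.e. on }\Sigma .
\end{equation}
Extend $q$ by zero to $t>T$. Let $\phi$ be one of the functions $\phi_i$ or the constant $T$, and let $N_\varepsilon:=\{|t-\phi(x)|<2\varepsilon\}$. For small $\varepsilon$, the function $q$ vanishes on one half of $N_\varepsilon$. We claim that
\begin{equation}\label{hardy}
\varepsilon^{-2}\|q\|_{L^2(N_\varepsilon)}+\varepsilon^{-1}\|\nabla_{t,x}q\|_{L^2(N_\varepsilon)}\le C\|\Box q\|_{L^2(N_\varepsilon)} .
\end{equation}
By mollification, it suffices to prove this for smooth $q$ vanishing near one of the two boundary components of $N_\varepsilon$. The energy
\[
H(s):=\int_\Omega\Bigl(\tfrac12|\nabla_{t,x}q|^2+\partial_tq\,\nabla q\cdot\nabla\phi\Bigr)(\phi(x)+s,x)\,dx
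\]
has the derivative $H'(s)=\int_\Omega(\partial_tq\,\Box q)(\phi(x)+s,x)\,dx$, and it vanishes at one end of $[-2\varepsilon,2\varepsilon]$. Since $\max|\nabla\phi|<1$, its integrand is comparable to $|\nabla_{t,x}q|^2$. Therefore
\[
\|\nabla_{t,x}q\|^2_{L^2(N_\varepsilon)}\le C\varepsilon\max_{|s|\le2\varepsilon}H(s)\le C\varepsilon\|\partial_tq\|_{L^2(N_\varepsilon)}\|\Box q\|_{L^2(N_\varepsilon)} .
\]
Together with $\|q\|_{L^2(N_\varepsilon)}\le4\varepsilon\|\partial_tq\|_{L^2(N_\varepsilon)}$, this proves \eqref{hardy}.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Let $\chi_\varepsilon$ be the product of $\chi((t-\phi(x))/\varepsilon)$ over all the above $\phi$. Then $\chi_\varepsilon q$ vanishes near $D$. For $(z,g)\in\mathcal X$, Lemma \ref{lem:moll}, the trace theorem and \eqref{orth} give
\[
\int_Qz\,\cL(\chi_\varepsilon q)=\int_\Sigma g\chi_\varepsilon q\,dS=-(\chi_\varepsilon g,\tilde g)_\Sigma .
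\]
The right-hand side of \eqref{hardy} tends to zero with $\varepsilon$, so $\cL(\chi_\varepsilon q)\to w$ in $L^2(Q)$. Moreover, $\chi_\varepsilon\to1$ pointwise on $\Sigma$. We conclude that $\int_Qzw+(g,\tilde g)_\Sigma=0$. Thus $(w,\tilde g)$ is orthogonal to $\mathcal X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
Light rays cross the graphs of the $\phi_i$ transversally. Hence each point of $\overline G$ on a ray is a limit of points of $G$ on the same ray, and $\kappa(G)\le\kappa(D)$. Since $G\subset S\subset D$, we obtain
\begin{equation}\label{equal}
\kappa(G)=\kappa(S)=\kappa(D).
\end{equation}

\emph{Sufficiency.} Suppose that \eqref{nogap} holds and quadratic growth fails. Take $u_k,s_k,z,\sigma$ from Lemma \ref{lem:fail}, and let $\psi\in C_c^\infty(O_D)$. By the definition of $u_s^\psi$,
\[
\int_Q(\bar p-s_k\psi)(u_k-\bar u)\ge\int_Q(\bar p-s_k\psi)(u^\psi_{s_k}-\bar u).
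\]
We multiply by $2/s_k^2$ and use \eqref{layer}. In the limit,
\[
\sigma-2\int_Qz\,\cL\psi\ge-\|g_\psi\|_\Sigma^2 .
\]
Replacing $\psi$ by its multiples gives $|\int_Qz\,\cL\psi|\le\sqrt\sigma\,\|g_\psi\|_\Sigma$. By the Riesz representation theorem, there is $g$ with $(z,g)\in\mathcal X$ and $\|g\|_\Sigma^2\le\sigma$. By \eqref{nogap} and \eqref{equal}, the left-hand side of \eqref{fail} is then positive, whether or not $z=0$. This is a contradiction.

\emph{Necessity.} Let \eqref{growth} hold with some $\gamma\ge0$. Let $(z,g)\in\mathcal X_0$ be given by $h$ and $\psi$. For small $s$, the control $u_s:=u^\psi_s+sh$ belongs to $\U$. We first check that $y_{u_s}\to\bar y$ in $L^\infty(Q)$. The compact sets
\[
M_s:=\operatorname{supp}\psi\cap\{P\in\overline Q:|\bar p(P)|\le s\|\psi\|_{L^\infty}\}
\]
decrease to a subset $M_0$ of $\Sigma$. We have $\mathcal E*\mathbf 1_{M_0}=0$ at every point. For $n\le2$ this holds because $\mathcal E$ is locally integrable, and for $n=3$ by Assumption \ref{ass:struct}. The upper semicontinuous functions $\mathcal E*\mathbf 1_{M_s}$ thus decrease to zero, and by Dini's theorem they do so uniformly on $\overline Q$. Since $|u_s-\bar u|\le(\beta-\alpha)\mathbf 1_{M_s}+s|h|$, the convergence of the states follows from \eqref{sup}.

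We insert $u_s$ in \eqref{growth} and divide by $s^2/2$. Lemma \ref{lem:taylor} and \eqref{layer} give
\[
\int_Qcz^2+\|g\|_\Sigma^2\ge\gamma\|z\|^2 .
\]
By Lemma \ref{lem:dense}, this extends to all $(z,g)\in\mathcal X$. In particular, it holds for $(z_h,0)$ whenever $h\in L^2(Q)$ vanishes outside $G$. Proposition \ref{prop:beam} and \eqref{equal} then give $\kappa(S)\ge\min\{1,\gamma\}$.
\end{proof}

\section{Stability under perturbations of the target}\label{sec7}

Rays that start at switching points do not enter the ray condition of Theorem \ref{thm:nogap}. They return when the target is perturbed, because a small perturbation can open a singular region around any zero of $\bar p$. Nonlinear tracking problems are known to have several solutions for suitable data \cite{CH,Pighin}. The next theorem bounds the distance to such data.

\begin{theorem}\label{thm:stab}
Let $\bar u$ be a global minimizer. Assume that $\bar p$ is Lipschitz on $\overline Q$, or that $n\ge2$ and $\bar p\in H^2(Q)$. Suppose that, for some $\rho>0$, the optimal control is unique for every target $w\in L^2(Q)$ with $\|w-y_d\|<\rho$. Then
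\[
\kappa(Z)\ge\frac\rho{\rho+\|\bar y-y_d\|}.
\]
In particular, if $\kappa(Z)\le0$, then $y_d$ is a limit of targets with at least two optimal controls.
\end{theorem}

We use a lemma of a type known from the theory of metric projections, cf.\ \cite{Asplund,PRT}.

\begin{lemma}\label{lem:minty}
In the setting of Theorem \ref{thm:stab}, let $u^*$ be stationary for a target $w^*$, with state $y^*$ and bounded adjoint state $p^*$. Suppose that $\vartheta\in(0,1)$ satisfies
\[
\vartheta\|p^*\|_{L^\infty}\|f_{yy}\|_{L^\infty}<1,\qquad\|w^*-y_d\|+\vartheta^{-1}\|y^*-\bar y\|<\rho .
\]
Then $u^*$ is globally optimal for $w^*$.
\end{lemma}

\begin{proof}
Let $\mathcal P(w)$ be the set of optimal states for the target $w$. The function
\[
\Psi(w):=\max_{y\in\mathcal Y}\Bigl(\int_Qwy-\tfrac12\|y\|^2\Bigr)
\]
is convex and Lipschitz, and $\mathcal P(w)\subset\partial\Psi(w)$. If $\mathcal P(w)=\{y\}$, then $\partial\Psi(w)=\{y\}$. Indeed, for $d\in L^2(Q)$ and $y_\varepsilon\in\mathcal P(w+\varepsilon d)$, compactness gives $y_\varepsilon\to y$ as $\varepsilon\downarrow0$. By monotonicity, $\int_Q(y-\eta)d\ge0$ for all $\eta\in\partial\Psi(w)$, and $d$ is arbitrary.

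For the target $v:=\vartheta w^*+(1-\vartheta)y^*$, the control $u^*$ is stationary with adjoint state $\vartheta p^*$. By \eqref{taylor} and the choice of $\vartheta$, we have $\mathcal P(v)=\{y^*\}$.

Let $w$ minimize $\frac\vartheta2\|w\|^2+(1-\vartheta)\Psi(w)-\int_Qvw$. Then $v=\vartheta w+(1-\vartheta)\eta$ with $\eta\in\partial\Psi(w)$. Since $\bar y\in\partial\Psi(y_d)$, monotonicity yields
\[
\vartheta\|w-y_d\|\le\|v-\vartheta y_d-(1-\vartheta)\bar y\|<\vartheta\rho .
\]
Hence $\mathcal P(w)=\{\eta\}$. As $v$ lies on the segment from $w$ to its nearest point $\eta$, we also have $\eta\in\mathcal P(v)$. Thus $\eta=y^*$ and $w=w^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $\ell\in\Lambda(Z)$ have the end points $P_1,P_2\in Z$. Let $\chi_r$ be a standard cutoff function that equals one on $B_r(P_1)\cup B_r(P_2)$ and vanishes outside the balls of radius $2r$. The commutator $R_r:=\cL(\chi_r\bar p)-\chi_r\cL\bar p$ is supported in the corresponding annuli, and
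\[
\|R_r\|^2\le C\sum_{i=1}^2\int_{Q\cap B_{2r}(P_i)}\bigl(r^{-2}|\nabla_{t,x}\bar p|^2+r^{-4}\bar p^2\bigr)\le C'.
\]
For Lipschitz $\bar p$, the last bound follows from $\bar p(P_i)=0$. For $\bar p\in H^2(Q)$, the gradient term is bounded by the Sobolev and H\"older inequalities. The other term is bounded because $\bar p\in C^{0,1/2}(\overline Q)$ if $n=2$, and $\bar p\in L^\infty(Q)$ if $n\ge3$.

Put $\zeta_j:=j^{-1}\sum_{i=j+1}^{2j}\chi_{2^{-i}}$. The dyadic annuli are disjoint, so $\cL(\zeta_j\bar p)\to0$ in $L^2(Q)$. Also, $\zeta_j\bar p\to0$ uniformly. Let $E_j$ be the interior of $Q\cap[\zeta_j=1]$.

Fix $s>0$ with $s\|\bar y-y_d\|<\rho$. For $0<\varepsilon<1$, we define
\[
p_j:=(1+s)(1-\zeta_j)\bar p,\qquad u_\varepsilon:=\bar u+\varepsilon\bigl(\tfrac{\alpha+\beta}2-\bar u\bigr)\mathbf 1_{E_j},\qquad w_\varepsilon:=y_{u_\varepsilon}-\Box p_j-f_y(\cdot,y_{u_\varepsilon})p_j .
\]
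For the target $w_\varepsilon$, the adjoint state at $u_\varepsilon$ is $p_j$. It is a nonnegative multiple of $\bar p$ and vanishes on $E_j$, so $u_\varepsilon$ is stationary. As $\varepsilon\to0$, we have $y_{u_\varepsilon}\to\bar y$ and
\[
w_\varepsilon\to y_d+s(y_d-\bar y)+(1+s)\cL(\zeta_j\bar p)\quad\text{in }L^2(Q).
\]
For each large $j$ and all sufficiently small $\varepsilon$, Lemma \ref{lem:minty} shows that $u_\varepsilon$ is globally optimal.

On $E_j$, the control $u_\varepsilon$ has positive distance from both bounds. By Lemma \ref{lem:taylor}, its second variation is nonnegative for all bounded $h$ vanishing outside $E_j$. We let $\varepsilon\to0$ for fixed $h$, using dominated convergence as in that lemma. This gives
\[
\int_Q\bigl(1-p_jf_{yy}(\cdot,\bar y)\bigr)z_h^2\ge0 .
\]
Slightly shortened copies of $\ell$ have both end points in $E_j$. Hence Proposition \ref{prop:beam} yields $\langle1-p_jf_{yy}(\cdot,\bar y)\rangle_\ell\ge0$. As $j\to\infty$, we obtain $1-(1+s)(1-\langle c\rangle_\ell)\ge0$, that is, $\langle c\rangle_\ell\ge s/(1+s)$. Taking the supremum over $s$ completes the proof.
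\end{proof}

\section{Examples}\label{sec8}

Let $\Omega=\T^1$, $T=3$ and $y_0=y_1=0$. We prescribe $\bar p$, and we take $\bar u=\alpha$ on $[\bar p>0]$, $\bar u=\beta$ on $[\bar p<0]$, and $\bar u=(\alpha+\beta)/2$ elsewhere. With a parameter $\omega\ge0$, we put
\[
f(\cdot,y):=\bar u-\omega^2y+1-\cos y,\qquad y_d:=-\Box\bar p+\omega^2\bar p .
\]
Then $\bar u$ is stationary, $\bar y=0$ and $c=1-\bar p$. We write $\zeta(t):=\sin(\pi t)\mathbf 1_{(1,2)}(t)$.

\begin{example}[The direction of the negative set matters]
Let $\omega=0$ and $M\ge2$. Let $\chi$ be smooth, with $0\le\chi\le\chi(0)=1$ and support in an interval of length $\delta$. For $v\in\{0,1\}$, consider
\[
\bar p=\zeta(t)^2\bigl(\tfrac14+M\chi(x-vt)\bigr).
\]
The two curvature functions are equimeasurable, with minimum $\frac34-M$.

For $v=1$, the mean of $c$ along $x=t$, $1\le t\le2$, equals $1-\frac12(\frac14+M)<0$. By Theorem \ref{thm:nec}, $\bar u$ has infinite Morse index, however small $\delta$ is.

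For $v=0$, we have $\kappa(Z)\ge\frac34-M\delta$. By Fourier series, each $z\in\mathcal N$ has the form $a_0+a_1t+F_1(x-t)+F_2(x+t)$ for $1<t<2$, where $|a_i|$ and $\|F_i\|_{L^2}$ are bounded by $C\|z\|$. Hence $\int_Qcz^2\ge(\frac34-C'M\delta)\|z\|^2$. For small $\delta$, Theorem \ref{thm:coer} and Corollary \ref{cor:suff} give state coercivity and quadratic growth.
\end{example}

\begin{example}[Low frequencies can miss the obstruction]
Given $N$, let $\omega^2=N^2+6\pi^2$ and $\bar p=3\zeta^2$. Then $\kappa(S)=-\frac12$, so $\bar u$ is not a local minimizer. Now let $h$ vanish for $1<t<2$ and have spatial frequencies at most $N$. We test the equation for $z=z_h$ with $\zeta^2z$, as in \cite[Section 4]{FJ}, and find
\[
(\omega^2-N^2)\int_Q\zeta^2z^2\le\int_Q(\zeta')^2z^2\le\pi^2\|z\|^2 .
\]
Thus $J''(\bar u)[h,h]\ge\frac12\|z_h\|^2$ for all these critical directions.
\end{example}

\begin{example}[Growth without stable uniqueness]
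Let $\omega=0$ and $\bar p=M\varphi(t)$ with $\varphi(t):=(t-1)(2-t)(3-t)^2$. The control $\bar u$ is bang-bang, $\kappa(S)=1$, and $\kappa(Z)<0$ for large $M$.

Choose $t_0\in(2,3)$ such that $|\varphi|$ decreases on $[t_0,3]$. For $u\in\U$ and $h:=u-\bar u$, we have $\Box y_u+by_u=h$ with $|b|\le1$. Split $y_u=e_1+e_2$ according to the parts of $h$ before and after $t_0$. Estimate \eqref{line} along lines of constant $x$, together with \eqref{weak}, gives
\[
\|e_1\|^2\le C(\beta-\alpha)\int_Q|\varphi||h| .
\]
The energy estimate and the monotonicity of $|\varphi|$ give the same bound for $\int_Q|\varphi|e_2^2$. If $\beta-\alpha$ is small, \eqref{taylor} therefore yields $J(u)\ge J(\bar u)+\frac12\|y_u-\bar y\|^2$ for all $u\in\U$. Nevertheless, by Theorem \ref{thm:stab}, $y_d$ is a limit of targets with several optimal controls.
\end{example}

\appendix
\section{Auxiliary results}

The Fourier transform is normalized to be unitary.

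\begin{theorem}[Existence of H-measures \cite{Gerard,Tartar}]\label{thm:H}
Let $O\subset\R^d$ be open and let $w_k\rightharpoonup0$ in $L^2_{\rm loc}(O)$. There are a subsequence and a nonnegative Radon measure $\mu$ on $O\times\mathbb S^{d-1}$ such that
\[
\lim_{k\to\infty}\int_{\R^d}\widehat{\varphi_1w_k}\;\overline{\widehat{\varphi_2w_k}}\;\psi(\zeta/|\zeta|)\,d\zeta=\int\varphi_1\overline{\varphi_2}\,\psi\,d\mu
\]
for all $\varphi_1,\varphi_2\in C_c(O)$ and $\psi\in C(\mathbb S^{d-1})$.
\end{theorem}

\begin{lemma}\label{lem:moll}
Let $F$ be closed with $\Gamma\subset F\subset Z$. Let $q\in H^1(Q)$ satisfy $\Box q\in L^2(Q)$ and vanish in a neighborhood of $F$. Then there are $\varphi_j\in C_c^\infty(O_F)$, supported in a fixed compact subset of $O_F$, such that $\varphi_j\to q$ in $H^1(Q)$ and $\cL\varphi_j\to\cL q$ in $L^2(Q)$.
\end{lemma}

\begin{proof}
Extend $q$ by zero across $\Gamma$ and convolve $q(t+2/j,x)$ with a mollifier of radius $1/j$. The result is smooth for $t>-1/j$. Multiply it by a smooth function of $t$ that equals one for $t\ge0$ and zero for $t\le-1/(2j)$. The support then lies within distance $3/j$ of the support of $q$, which is a compact subset of $O_F$. Translation and convolution commute with $\nabla_{t,x}$ and $\Box$, and $a$ is bounded. This gives both limits.
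\end{proof}

\end{document}
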